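# No Coupling Makes Concept Shift Both Exact and Lipschitz

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Xia measure concept shift by comparing labels along an entropic transport plan between the covariate distributions. Their definition recovers the classical one only without regularization, while their estimation guarantee needs regularization. We ask how far any other coupling of the covariates could reduce this conflict. Already for binary labels in the plane, no such concept shift can both vanish on identical domains and be Lipschitz in the Wasserstein-1 distance. If identical distributions are coupled at cost at most $\delta$, the best Lipschitz constant in any fixed dimension $d\ge2$ is $\log(1/\delta)$, up to a factor $O(\log\log(1/\delta))$. The entropic plan needs order $1/\delta$ or more. Couplings within a constant factor of optimal, up to an additive $\delta$, need order $\max\{\log(1/\delta),\sqrt d\}$.

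## 1. Introduction

Learning bounds under distribution shift compare a model's target error with its source error (Ben-David et al., 2010). The difference is often split into an X (covariate) shift and a Y|X (concept) shift (Zhao et al., 2019). Chen and Xia (2025; 2026) made this split meaningful when the two supports differ. They first couple the covariates by entropic optimal transport with parameter $\beta$, and then compare the conditional label distributions at coupled points.

Two properties are desirable in such a definition:

- **Exactness.** Identical domains should have zero concept shift. Chen and Xia (2025, Corollary 3.7) obtain this for $\beta=0$.
- **Stability.** A small change of the covariate distribution, such as replacing it by a sample, should change the concept shift little. Their concentration inequality (Theorem 4.6) requires $\beta>0$.

Their learning bound is valid for every coupling, so another regularizer, or a different construction altogether, might provide both properties. On the line the quantile coupling does so, with Lipschitz constant 1.

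Earlier work does not settle the question in higher dimension. Regularized plans are quantitatively stable (Eckstein and Nutz, 2022), and approximately optimal plans can be chosen continuously (Bogachev and Popova, 2021). The instability examples of Ford (2025) and Gwozdz (2026) concern exactly optimal plans.

The closest work is by Li and Anantharam (2019). They obtain robust plans from a *simultaneous* coupling, which realizes every distribution $P$ as a random variable $\xi_P$ on one probability space. They show that this cannot be within a constant factor of optimal in the plane. The reason is that $P\mapsto\xi_P$ would embed the planar earth mover's distance into $L_1$, contradicting Naor and Schechtman (2007). The sharp distortion of such embeddings is now known (Gartland and Ostrovskii, 2026; Gartland et al., 2026). A general rule, however, couples each pair separately and supplies no such embedding.

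Our approach is to move one point of a random target sample and watch the concept shift for labelings centered at that point. An identity shows that the marginal constraints nearly determine the average response, whatever the rule.

**Contributions.**

- We prove that no exact coupling rule has a Lipschitz concept shift when $d\ge2$. The lower bound is optimal up to a doubly logarithmic factor. To our knowledge, it is the first unbounded lower bound for arbitrary rules in the plane.
- We prove a trade-off in high dimension: a rule whose covariate term is within a factor $D$ of optimal, up to a small additive constant, has sensitivity $\Omega(\sqrt d/D)$.
- We adapt known hierarchical couplings to obtain the near-matching upper bound. In fixed dimension, it is exponentially smaller than the sensitivity of the entropic rule.

Section 2 gives the setup, Section 3 the lower bounds, and Section 4 the sensitivity of explicit rules. All proofs are in the appendices.

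## 2. Preliminary

### 2.1 Problem Setup

The covariate space is the closed Euclidean unit ball $B\subset\mathbb R^d$. Write $P,Q$ for the source and target covariate distributions, and $a,b$ for source and target points. The letters $c,C$ denote positive absolute constants.

Let $\mathcal F$ be the set of 1-Lipschitz functions $B\to[0,1]$. A pair $f,g\in\mathcal F$ describes either deterministic real labels or binary labels with these class probabilities. In both cases, the $W_1$ distance between the conditional label distributions at $a$ and $b$ is $|f(a)-g(b)|$.

**Definition 2.1 (Coupling Rule).** A coupling rule is a Borel map $\Gamma$ assigning to each pair $(P,Q)$ a coupling of $P$ and $Q$. Its X and Y|X shifts are
$$S_{Cov}(P,Q)=\int|a-b|\,d\Gamma(P,Q),\qquad S_{Cpt}(P,Q;f,g)=\int|f(a)-g(b)|\,d\Gamma(P,Q).$$

### 2.2 Existing Learning Bound

The *entropic rule* minimizes $\int|a-b|\,d\gamma+\beta\,\mathrm{KL}(\gamma\,\|\,P\otimes Q)$ over couplings $\gamma$. For this rule, $S_{Cpt}$ is the total pair Y|X shift of Chen and Xia. Their X shift is $S_{Cov}$ plus the nonnegative entropy term.

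For an $L_h$-Lipschitz hypothesis and a separately $(L_\ell,L'_\ell)$-Lipschitz loss, their Theorem 3.10 has the form
$$\epsilon_T(h)\le\epsilon_S(h)+L_hL'_\ell\,S_{Cov}+L_\ell\,S_{Cpt}.\tag{1}$$

**Remark.** Inequality (1) holds for every rule. Draw $(a,b)$ from $\Gamma(P,Q)$, couple the two labels optimally given $(a,b)$, and apply the Lipschitz conditions.

## 3. Theoretical Results

### 3.1 Defect, Tightness and Sensitivity

**Definition 3.1 (Defect and Tightness).** The *defect* of $\Gamma$ is $\sup_PS_{Cov}(P,P)$. The rule is *exact* if its defect is zero. For $D\ge1$, it is *$(D,\delta)$-tight* if
$$S_{Cov}(P,Q)\le D\,W_1(P,Q)+\delta\quad\text{for all }P,Q.$$

Testing with rescaled coordinate functions shows that a rule is exact if and only if $S_{Cpt}(P,P;f,f)=0$ for all $P,f$. An exact rule recovers the classical shift $\int|f-g|\,dP$ whenever $P=Q$.

**Definition 3.2 (Sensitivity).** Let
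$$\omega_\Gamma(t)=\sup\big|S_{Cpt}(P,Q;f,g)-S_{Cpt}(P,Q';f,g)\big|,$$
where the supremum is over $f,g\in\mathcal F$ and all $P,Q,Q'$ with $W_1(Q,Q')\le t$. The *sensitivity* of $\Gamma$ is $K(\Gamma)=\sup_{t>0}\omega_\Gamma(t)/t$.

Point masses show that $K(\Gamma)\ge1$. The product coupling attains this value, but its defect is at least 1.

### 3.2 General Lower Bounds

Write $\Lambda(t)=\log(1/t)/\log\log(1/t)$.

**Theorem 3.3 (Lower Bound in the Plane).** *There is $c>0$ such that the following hold for all $d\ge2$, all coupling rules $\Gamma$, and all $\delta,t\in(0,c]$.*

1. *If $\Gamma$ is $(D,\delta)$-tight, then $K(\Gamma)\ge c\log(1/\delta)/\log(2D)$.*
2. *If $\Gamma$ has defect at most $\delta$, then $K(\Gamma)\ge c\,\Lambda(\delta)$.*
3. *If $\Gamma$ is exact, then $\omega_\Gamma(t)\ge c\,t\,\Lambda(t)$. In particular, $K(\Gamma)=\infty$.*

**Remark (Scope).** Parts 2 and 3 assume nothing about the transport cost when $P\ne Q$. The proof of parts 1 and 2 uses only empirical measures on $\lfloor\delta^{-2}\rfloor$ points, so they also constrain rules defined only on samples. Since $|f(a)-g(b)|$ is Lipschitz on $B\times B$, the same bounds hold for the $W_1$-stability of the plan itself.

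**Remark (Role of the Decomposition).** The obstruction comes from choosing the coupling before seeing the labels. The joint cost $\min_\gamma\int(|a-b|+|f(a)-g(b)|)\,d\gamma$, in the spirit of Courty et al. (2017), vanishes on identical domains and is 2-Lipschitz in $Q$. However, its covariate part depends on the labels.

**Theorem 3.4 (Lower Bound in High Dimension).** *There is $c>0$ such that every $(D,c)$-tight rule satisfies $K(\Gamma)\ge c\sqrt d/D$.*

**Remark.** Suppose the defect is at most $c$ and $S_{Cov}$ is $D$-Lipschitz in $Q$. Then the rule is $(D,c)$-tight. Hence, for every rule with small constant defect, one of the two shifts in (1) has Lipschitz constant $\Omega(d^{1/4})$.

## 4. Sensitivity of Explicit Rules

### 4.1 The Entropic Rule

**Proposition 4.1 (Entropic Rule).** *For $d\ge2$ and $0<\beta\le1$, the entropic rule has defect at least $\beta/4$ and sensitivity at least $1/(3\beta)$.*

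Thus, tuning $\beta$ to reach defect $\delta$ costs sensitivity at least $1/(12\delta)$.

### 4.2 A Hierarchical Rule

**Theorem 4.2 (Upper Bound).** *For each integer $m\ge1$, there is a $(C\sqrt d\,m,\,2^{1-m})$-tight rule $\Gamma_m$ with $K(\Gamma_m)\le C\sqrt d\,m$. There is also an exact rule $\Gamma_\infty$ with*
$$\omega_{\Gamma_\infty}(t)\le C\sqrt d\;t\log(1/t),\qquad 0<t\le1/2.$$
*These rules are symmetric in source and target.*

The construction follows Charikar (2002), Indyk and Thaper (2003), and Li and Anantharam (2019). We include it to show that Theorem 3.3 is nearly sharp.

**Remark (Estimation).** For deterministic labels, the estimator of Chen and Xia is $S_{Cpt}(\hat P,\hat Q;f,g)$. With $\Gamma_\infty$, its error is at most $\omega_{\Gamma_\infty}(W_1(P,\hat P))+\omega_{\Gamma_\infty}(W_1(Q,\hat Q))$. An exact concept shift can therefore be estimated uniformly.

Conversely, suppose measurement error leaves $Q$ known only to $W_1$-accuracy $t$. Two distributions at distance $t$ then fit the same data, so every estimator has worst-case error at least $\omega_\Gamma(t)/2$. For exact rules, this error is $\Omega(t\Lambda(t))$.

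## 5. Conclusion

In fixed dimension, replacing the entropic plan can reduce the sensitivity of concept shift from at least order $1/\delta$ to order $\log(1/\delta)$. Our construction pays a logarithmic factor in the covariate term for this gain. No coupling rule can reduce the sensitivity below order $\log(1/\delta)/\log\log(1/\delta)$.

We have not closed this doubly logarithmic gap, nor the gap between $d^{1/4}$ and $d^{1/2}$ for the two shifts together. We also give no matching construction for constant $D$.

## References

- Ajtai, Komlós and Tusnády (1984). On optimal matchings. *Combinatorica*.
- Ben-David et al. (2010). A theory of learning from different domains. *Machine Learning*.
- Bobkov and Ledoux (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*
- Bogachev and Popova (2021). Optimal transportation of measures with a parameter. arXiv:2111.13014.
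- Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC*.
- Charikar, Chekuri, Goel, Guha and Plotkin (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
- Chen and Xia (2025). General and estimable learning bound unifying covariate and concept shifts. arXiv:2506.12829.
- Chen and Xia (2026). General quantification of covariate and concept shifts. arXiv:2609.11918.
- Courty, Flamary, Habrard and Rakotomamonjy (2017). Joint distribution optimal transportation for domain adaptation. *NeurIPS*.
- Eckstein and Nutz (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*
- Ford (2025). Quantitative stability in discrete optimal transport. arXiv:2510.17407.
- Gartland and Ostrovskii (2026). Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.
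- Gartland, Ostrovskii, Rabani and Young (2026). $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434.
- Gwozdz (2026). Instability of the ray-monotone selector for $W_1$-optimal transport. arXiv:2604.15474.
- Indyk and Thaper (2003). Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*.
- Johnson, Lindenstrauss and Schechtman (1986). Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.*
- Li and Anantharam (2019). Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.
- Mendel and Naor (2013). Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*.
- Naor and Schechtman (2007). Planar earthmover is not in $L_1$. *SIAM J. Comput.*
- Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed.
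- Zhao, Tachet des Combes, Zhang and Gordon (2019). On learning invariant representations for domain adaptation. *ICML*.

## Appendix A. Tools

Besides standard concentration inequalities, we use three published results.

**(F1)** The empirical measures of two independent samples of size $N\ge2$ from one distribution on $[-1,1]^2$ have expected $W_1$ distance at most $C\sqrt{\log N/N}$. See Ajtai et al. (1984) for the uniform distribution and Bobkov and Ledoux (2021) for the general case.

**(F2)** Every even $C^\infty$ function on $S^{n-1}$ has the form $y\mapsto\int|\theta\cdot y|\,d\mu(\theta)$ for a finite signed measure $\mu$ on $S^{n-1}$ (Schneider, 2014, Section 3.5).

**(F3)** For $\Delta>0$, there is a random finite Borel partition of $B$ into sets of diameter at most $\Delta$ that separates any $x,y$ with probability at most $C\sqrt d\,|x-y|/\Delta$ (Charikar et al., 1998).

An *$N$-sample* is the empirical measure of $N$ points of $B$, with repetitions allowed. Fix $P$, and suppose that for all $f,g\in\mathcal F$ and all $N$-samples $Q,Q'$,
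$$|S_{Cpt}(P,Q;f,g)-S_{Cpt}(P,Q';f,g)|\le K\big(W_1(Q,Q')+\tau\big).\tag{2}$$

Define the *weight* $\|\kappa\|$ of a function $\kappa(a,b)$ as the infimum of the total variation of $\mu$ over all representations
$$\kappa(a,b)=\int|f_\theta(a)-g_\theta(b)|\,d\mu(\theta)\quad\text{on }\operatorname{supp}P\times B,$$
where $\mu$ is a signed measure and $f_\theta,g_\theta\in\mathcal F$. The weight is subadditive. If $f,g$ are real functions that are $L$-Lipschitz and bounded by $L$, rescaling shows that $|f(a)-g(b)|$ has weight at most $2L$. By (2),
$$\Big|\int\kappa\,d\Gamma(P,Q)-\int\kappa\,d\Gamma(P,Q')\Big|\le K\|\kappa\|\big(W_1(Q,Q')+\tau\big).\tag{3}$$

Let $X_1,\dots,X_N$ be independent and uniform on $B$. Let $Q_N$ be their empirical measure, and put $\gamma=\Gamma(P,Q_N)$. For a function $\kappa(x;a,b)$, write
$$\langle\kappa\rangle=\mathbb E\int\sum_{i=1}^N\kappa(X_i;a,b)\,d\gamma(a,b).$$
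All gradients and divergences below are taken in $x$.

**Lemma A.1 (Moving One Point).** *Let $\kappa(x;a,b)$ be continuous and vanish for $|x|>r_0$, where $r_0<1$. Suppose $\|\kappa(x;\cdot,\cdot)\|\le A$ for every $x$. Then for every unit vector $e$ and $0<h<1-r_0$,*
$$\Big|\Big\langle\frac{\kappa(x+he;a,b)-\kappa(x;a,b)}h\Big\rangle\Big|\le KA\Big(1+\frac{N\tau}h\Big).$$

*Proof.* This is integration by parts, as in Stein's identity. Fix $i$ and all sample points except $X_i$. Let $\gamma_x$ be the coupling when $X_i=x$. A change of variables gives
$$\int_B\int[\kappa(x+he;\cdot)-\kappa(x;\cdot)]\,d\gamma_x\,dx=\int_{|x|\le r_0}\int\kappa(x;\cdot)\,d(\gamma_{x-he}-\gamma_x)\,dx.$$
By (3), the inner integral on the right is at most $KA(h/N+\tau)$ in absolute value. Divide by $h\operatorname{vol}(B)$, average over the other points, and sum over $i$. ∎

Finally, fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[3/4,\infty)$. Put $\chi(x)=\chi_0(|x|^d)$. Then $|\nabla\chi|\le Cd$ and $\mathbb E\chi(X_1)\ge1/2$.

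## Appendix B. Proof of Theorem 3.3

We may take $d=2$. Indeed, a rule restricts to measures on a two-dimensional disc, and labelings extend from that disc by orthogonal projection.

**Proposition B.1 (Finite-Sample Form).** *Let $N$ exceed an absolute constant, let $\tau=N^{-3}$, and let $D\ge1$. Suppose that (2) holds for all $N$-samples $P$, and that*
$$S_{Cov}(P,Q)\le D\big(W_1(P,Q)+N^{-1/2}\big)\tag{4}$$
*for all $N$-samples $P,Q$. Then $K\log(2D)\ge c\log N$.*

### B.1 Deduction of the Theorem

Part 1 follows by taking $N=\lfloor\delta^{-2}\rfloor$.

For part 2, take the same $N$. Averaging over $f=g=(1+\theta\cdot x)/2$, with $\theta$ uniform on the circle, shows that $|a-b|$ has weight at most $\pi$. If the defect is at most $N^{-1/2}$, then (3) with $Q'=P$ gives (4) with $D=1+\pi K$. Hence $K\log(2+2\pi K)\ge c\log N$, which implies
$$K\ge c\log N/\log\log N.\tag{5}$$

For part 3, take $N=\lfloor t^{-1/3}\rfloor$, so that $t\le\tau$. Cut the segment of mixtures from $Q$ to $Q'$ into $\lceil W_1(Q,Q')/t\rceil$ equal pieces. This gives (2) with $K=\omega_\Gamma(t)/t$, so (5) applies.

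To prove Proposition B.1, we build a vector field $V(x;a,b)$ of weight $O(\log 2D)$ with $\langle\operatorname{div}V\rangle\ge c\log N$, and then apply Lemma A.1.

### B.2 The Test Field

For $x,a,b\in B$ and a smoothing scale $\sigma\in(0,1]$, put
$$u=x-a,\quad v=x-b,\quad \ell=|a-b|,\quad p=\sqrt{|u|^2+\sigma^2},\quad q=\sqrt{|v|^2+\sigma^2}.$$

**Lemma B.2 (Homogeneous Functions Have Bounded Weight).** *Let $H$ be positively 1-homogeneous and $C^\infty$ on the part of $\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R$ where the last two coordinates are not both zero. Let $\lambda,\lambda'\in(0,1]$ with $\max(\lambda,\lambda')=1$. Then $\kappa=H(\lambda u,\lambda'v,\lambda p,\lambda'q)$ satisfies*
$$\|\kappa(x;\cdot,\cdot)\|+|\kappa|+|\nabla\kappa|+\sigma|\nabla^2\kappa|\le C_H.$$

*Proof.* The argument of $H$ lies in the cone $\mathcal C=\{(u,v,p,q):|u|\le p,\ |v|\le q\}$. The set $\mathcal C\cap S^5$ is a compact subset of the open hemisphere $\{p+q>0\}$. Cutting $H$ off inside this hemisphere and reflecting gives an even smooth function on $S^5$ that agrees with $H$ on $\mathcal C\cap S^5$.

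By (F2) and homogeneity, $H(y)=\int|\theta\cdot y|\,d\mu(\theta)$ on $\mathcal C$, with $\mu$ depending only on $H$. For fixed $x$ and $\theta$, the quantity $\theta\cdot(\lambda u,\lambda'v,\lambda p,\lambda'q)$ has the form $f(a)-g(b)$, where $f,g$ are $C$-Lipschitz and bounded by $C$. This bounds the weight.

On $\mathcal C\setminus\{0\}$, the first derivatives of $H$ are bounded, and its second derivatives at $y$ are $O(1/|y|)$. The argument has norm between $\sigma$ and $C$. Its first derivatives in $x$ are bounded, and its second derivatives are $O(1/\sigma)$. The chain rule gives the remaining bounds. ∎

Fix a smooth function $\rho$ with $\rho=0$ on $(-\infty,0]$, $0\le\rho'\le1$, and $\rho'=1$ on $[1,\infty)$. Let $J$ be an integer with $1\le J\le\frac18\log N$. Put
$$R=p^2+q^2,\qquad z=\log(p/q),\qquad \psi(z)=\log(1+e^{2z})-2\rho(z-J),$$
and define
$$M_\sigma=\frac2R\Big[u\,\big(v\cdot(u+v)\big)-v\,\big(u\cdot(u+v)\big)\Big],\qquad V_\sigma=v\,\psi(z)-u\,\psi(-z)-M_\sigma.$$
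With $s=N^{-1/4}$ and $\eta=e^{-J}\ge N^{-1/8}$, the test field is
$$V=\chi(x)\,(V_s-V_\eta).$$

### B.3 Upper Bound on the Response

Decompose
$$\psi(z)=\big[\log(1+e^{2z})-2\rho(z)\big]+2\sum_{j=0}^{J-1}\big[\rho(z-j)-\rho(z-j-1)\big].$$
Read $z$ as $\log|p/q|$. The first bracket equals $\log(1+p^2/q^2)$ near $p=0$, and a constant plus $\log(1+q^2/p^2)$ near $q=0$. The function $\rho(z)-\rho(z-1)$ is constant near each axis. Both are therefore smooth and 0-homogeneous on $\{(p,q)\ne0\}$. Replacing $p$ by $e^{-j}p$ in the second function gives the $j$-th bracket of the sum.

The term $u\psi(-z)$ is handled symmetrically, and Lemma B.2 applies directly to $M_\sigma$. Thus each coordinate of $V_\sigma$ is a sum of $2J+3$ functions covered by that lemma, with $H$ drawn from a fixed finite list. Consequently, each coordinate of $V$ has weight at most $CJ$ and second derivatives at most $CJ/s$.

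Apply Lemma A.1 to the $k$-th coordinate of $V$ in direction $e_k$, with $h=N^{-2}$. Taylor's formula gives
$$|\langle\operatorname{div}V\rangle|\le CKJ+Nh\cdot CJ/s\le CKJ.\tag{6}$$
The last step uses $K\ge1/2$. To see this, apply (2) with $f=0$, $g(b)=|b|$, and with $Q,Q'$ the point masses at $0$ and $e_1$.

### B.4 Lower Bound on the Response

**The identity.** Define
$$Z_\sigma=(u-v)\log R+M_\sigma,\qquad T_\sigma=2v\,\rho(z-J)-2u\,\rho(-z-J).$$
Since $1+e^{2z}=R/q^2$ and $1+e^{-2z}=R/p^2$,
$$V_\sigma=u\log p^2-v\log q^2-Z_\sigma-T_\sigma.$$
In dimension two, direct differentiation gives
$$(Z_\sigma)_i=\sum_k\partial_k\big[(u_iv_k-u_kv_i)\log R\big].$$
The bracket is antisymmetric in $i,k$, so $\operatorname{div}Z_\sigma=0$. Now put
$$G(y)=y\log\frac{|y|^2+\eta^2}{|y|^2+s^2},\qquad F(x,a)=\operatorname{div}\big(\chi(x)G(x-a)\big),$$
$$\mathcal E=\operatorname{div}\big(\chi\,(Z_s-Z_\eta+T_s-T_\eta)\big).$$
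Then
$$\operatorname{div}V=F(x,b)-F(x,a)-\mathcal E(x;a,b).\tag{7}$$
Each term on the right is the divergence of a field supported inside $B$, so it has integral zero in $x$.

**The main term.** This term depends only on the marginals of $\gamma$. Since $P$ is deterministic, $\langle F(x,a)\rangle=0$. Also, $\mathbb EF(X_i,X_j)=0$ for $i\ne j$, while $F(x,x)=4\chi(x)\log(\eta/s)$. Therefore
$$\langle F(x,b)\rangle=\frac1N\sum_{i,j}\mathbb EF(X_i,X_j)\ge2\log(\eta/s)\ge\tfrac14\log N.\tag{8}$$

**The size of the remainder.** We claim that for all $a,b$,
$$\|\mathcal E(\cdot;a,b)\|_{L^2(B)}\le C\eta\ell,\qquad \|\mathcal E(\cdot;a,b)\|_\infty\le C\eta\ell/s.\tag{9}$$

The fields $Z_\sigma$ contribute only $\nabla\chi\cdot(Z_s-Z_\eta)$. Write $R_s,R_\eta$ for the two values of $R$. The bracket in $M_\sigma$ has norm $|\det(u,v)|\,|u+v|\le2\ell R_s$. Hence $|M_s-M_\eta|\le4\ell(1-R_s/R_\eta)$, and
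$$|Z_s-Z_\eta|\le5\ell\log\frac{R_\eta}{R_s}\le5\ell\log\Big(1+\frac{2\eta^2}{|u|^2+s^2}\Big).$$
This satisfies the first bound in (9) by scaling $u$ by $\eta$. It satisfies the second because $\log(1+y^2)\le y$ for $y\ge0$.

Next consider $v\rho(z-J)$ for $\sigma\in\{s,\eta\}$. It vanishes, together with its derivatives, unless $q<\eta p$. Since $p\le q+\ell$ and $\eta<1/2$, this condition forces $p\le2\ell$ and $q\le2\eta\ell$. In that region, $\rho(z-J)\le\log(2\eta\ell/q)$ and $|v||\nabla z|\le2$. The field and its divergence are therefore bounded by
$$C\big(1+\log(2\eta\ell/q)\big)\,\mathbf 1\{q\le2\eta\ell\}.$$
Using $q\ge|v|$ and integrating gives the first bound in (9). Using $q\ge s$ and $1+\log y\le y$ gives the second. The other half of $T_\sigma$ is symmetric, which proves (9).

**Summing the remainder over the sample.** By (F1), we can fix an $N$-sample $P$ with $\mathbb EW_1(P,Q_N)\le C\sqrt{\log N/N}$. Changing one $X_i$ changes this distance by at most $2/N$, so its variance is at most $2/N$ by the Efron–Stein inequality. Then (4) gives
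$$\mathbb E\,S_{Cov}(P,Q_N)^2\le CD^2\log N/N.$$

Almost surely, no $X_j$ lies in $\operatorname{supp}P$. Define
$$\Xi=\max_{a\in\operatorname{supp}P,\ j\le N}\ \frac{\big|\sum_i\mathcal E(X_i;a,X_j)\big|}{\eta\,|a-X_j|}.$$
Fix $a$ and $j$, and condition on $X_j$. The normalized summands with $i\ne j$ are independent and centered, and by (9) their variances are at most $C$. Every normalized summand, including the one with $i=j$, is bounded by $CN^{1/4}$. Bernstein's inequality and a union bound give
$$\Pr\big(\Xi>C(\sqrt{Ny}+N^{1/4}y)\big)\le2N^2e^{-y}\qquad(y\ge1).$$
Thus $\mathbb E\,\Xi^2\le CN\log N$. The coupling $\gamma$ is supported on the pairs $(a,X_j)$, so Cauchy–Schwarz yields
$$|\langle\mathcal E\rangle|\le\eta\,\mathbb E\big[\Xi\,S_{Cov}(P,Q_N)\big]\le C_1\eta D\log N,\tag{10}$$
where $C_1\ge1$ is absolute.

**Conclusion.** Take $J=\lceil\log(8C_1D)\rceil$, so that $J\le C\log(2D)$. If $J>\frac18\log N$, the proposition follows from $K\ge1/2$. Otherwise, (7), (8) and (10) give $\langle\operatorname{div}V\rangle\ge\frac18\log N$. Comparing with (6) proves Proposition B.1. ∎

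## Appendix C. Proof of Theorem 3.4

We place the source on a separated net, where rapidly oscillating labelings are Lipschitz. Nets play a similar role in lower bounds for Lipschitz extension (Johnson et al., 1986; Mendel and Naor, 2013).

Let $\Gamma$ be $(D,c_0)$-tight, with $c_0$ a small absolute constant. Assume $K=K(\Gamma)<\infty$, so that (2) holds with $\tau=0$. Since $K\ge1$, we may assume that $d$ is large and $D\le\sqrt d$. Put $r=c_0/D$. Then $r\ge2^{-d/2}$.

**The distributions.** Let $\mathcal N$ be a maximal $r$-separated subset of $B$, so that $|\mathcal N|\le(3/r)^d$. Let $P$ be the image of the uniform distribution under a nearest-point map to $\mathcal N$. Take $N=\lceil(6/r)^d\rceil$. Rounding the sample to $\mathcal N$ and bounding the multinomial $\ell_1$ error gives
$$\mathbb EW_1(P,Q_N)\le r+\sqrt{|\mathcal N|/N}\le2r.$$
Hence $\mathbb ES_{Cov}(P,Q_N)\le3c_0$.

**The test field.** Let $w(y)=r\chi_0(12|y|/r)$. For $\xi\in\mathbb R^d$ and fixed $x$, put
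$$f(a)=r\sin\big(\xi\cdot(x-a)\big),\qquad g(b)=w(x-b).$$
For every $\xi$, the function $f$ is 2-Lipschitz on $\mathcal N$. Extend it from $\mathcal N$ to a 2-Lipschitz function on $B$ bounded by $r$. The function $g$ is $C$-Lipschitz and bounded by $r$. The identity
$$\frac{fg}r=\frac1{4r}\int_{-2r}^{2r}\big(|f+g+y|-|f-g+y|\big)\,dy$$
shows that $\kappa_\xi=\chi(x)\,w(x-b)\sin(\xi\cdot(x-a))$ has weight at most $C$.

Letting $h\to0$ in Lemma A.1 gives $|\langle\xi\cdot\nabla\kappa_\xi\rangle|\le CK|\xi|$. Average over a standard Gaussian $\xi$, using $\mathbb E[\xi\sin(\xi\cdot y)]=ye^{-|y|^2/2}$. We obtain
$$|\langle\operatorname{div}V\rangle|\le CK\sqrt d,\qquad V=\chi(x)\,w(x-b)\,(x-a)\,e^{-|x-a|^2/2}.\tag{11}$$

**The response.** Almost surely, each target point $b$ equals exactly one $X_j$. With $\ell=|a-b|\le2$, the summand $i=j$ in $\langle\operatorname{div}V\rangle$ is
$$\operatorname{div}V(b;a,b)=re^{-\ell^2/2}\big[\chi(b)(d-\ell^2)+\nabla\chi(b)\cdot(b-a)\big]\ge rd\,\big(\chi(b)-C\ell\big).$$
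Every other summand is bounded by $Cd$ in absolute value and vanishes unless $|X_i-X_j|\le r/12$. For each $j$, the expected number of such indices $i\ne j$ is at most $N(r/12)^d\le2^{1-d}$. Therefore
$$\langle\operatorname{div}V\rangle\ge rd\big(\tfrac12-3Cc_0\big)-Cd\,2^{-d}\ge rd/8,$$
once $c_0$ is small and $d$ is large. Together with (11), this gives $K\ge c\sqrt d/D$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 4.1

Suppose both marginals are uniform on two points, and the average costs of the two matchings differ by $\Delta$. The entropic plan then gives the costlier matching weight $1/(1+e^{\Delta/\beta})$.

For $P=Q$ uniform on $\{0,\beta e_1\}$, this gives $S_{Cov}=\beta/(1+e)>\beta/4$.

For the sensitivity, let $P$ be uniform on $\{\pm e_1\}$ and $Q_\theta$ uniform on $\{\pm(e_1\sin\theta+e_2\cos\theta)\}$. Take $f(a)=(1+a_1)/2$ and $g(b)=(1+b_2)/2$. Then
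$$S_{Cpt}=\frac{1-\cos\theta}2+\frac{\cos\theta}{1+e^{\Delta(\theta)/\beta}},\qquad\Delta(\theta)=\sqrt{2+2\sin\theta}-\sqrt{2-2\sin\theta}.$$
The derivative at $\theta=0$ is $-\sqrt2/(4\beta)$, while $W_1(Q_\theta,Q_0)\le|\theta|$. Hence $K\ge\sqrt2/(4\beta)>1/(3\beta)$. ∎

### D.2 Proof of Theorem 4.2

**Construction.** For each $j\ge1$, draw a partition from (F3) with $\Delta=2^{1-j}$. Let $\mathcal A_j$ be the common refinement of the first $j$ partitions, and let $\mathcal A_0=\{B\}$. Then $\mathcal A_j$ separates $x,y$ with probability at most $C\sqrt d\,2^j|x-y|$.

Give every cell $A$ at every level an independent standard exponential variable $E_A$. A distribution $P$ descends from $B$ by repeatedly choosing the child $A$ that minimizes $E_A/P(A)$. Given the partitions, it reaches a cell $A$ with probability $P(A)$.

Let $P^{(m)}$ be $P$ conditioned on the cell reached at level $m$. Then $\mathbb EP^{(m)}=P$, so
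$$\Gamma_m(P,Q)=\mathbb E\big[P^{(m)}\otimes Q^{(m)}\big]$$
is a coupling. Its defect is at most $2^{1-m}$.

**Stability.** We show that
$$\mathbb EW_1(P^{(m)},Q^{(m)})\le C\sqrt d\,m\,W_1(P,Q).\tag{12}$$
Fix an optimal coupling $\nu$ of $P,Q$, and condition on the partitions. Let $s_j$ be the $\nu$-mass of the pairs separated by $\mathcal A_j$.

Two choices made with probability vectors $\alpha,\alpha'$ and the same exponentials both select an index $i$ with $\alpha_i\alpha'_i>0$ with probability
$$\Big(\sum_k\max\Big\{\frac{\alpha_k}{\alpha_i},\frac{\alpha'_k}{\alpha'_i}\Big\}\Big)^{-1}\ge\frac{\min(\alpha_i,\alpha'_i)}{\sum_k\max(\alpha_k,\alpha'_k)}.$$
Summing over $i$ shows that the choices differ with probability at most $\|\alpha-\alpha'\|_1$.

Both descents reach a cell $A$ with probability at most $\mu_A=\min(P(A),Q(A))$. Summing over the children $A'$ of $A$,
$$\mu_A\sum_{A'}|P(A'|A)-Q(A'|A)|\le2\sum_{A'}|P(A')-Q(A')|.$$
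The descents therefore first split at level $j$ with probability at most $4s_j$. On that event, $W_1(P^{(m)},Q^{(m)})\le2^{2-j}$.

Suppose instead that they end in the same $A\in\mathcal A_m$. The measure $\nu|_{A\times A}/\max(P(A),Q(A))$ is a partial coupling of the two conditional distributions. Completing it arbitrarily gives
$$\mu_AW_1\big(P(\cdot|A),Q(\cdot|A)\big)\le\int_{A\times A}|x-y|\,d\nu+2^{1-m}\big(P(A)+Q(A)-2\nu(A\times A)\big).$$
In total, the conditional expectation of $W_1(P^{(m)},Q^{(m)})$ is at most
$$16\sum_{j=1}^m2^{-j}s_j+W_1(P,Q)+2^{2-m}s_m.$$
Since $\mathbb Es_j\le C\sqrt d\,2^jW_1(P,Q)$, this proves (12).

By (12), the integral under $\Gamma_m$ of any function that is 1-Lipschitz in each variable is $C\sqrt d\,m$-Lipschitz in each marginal. In particular, $\Gamma_m$ is Borel. Taking $|f(a)-g(b)|$ bounds the sensitivity. Taking $|a-b|$ and using the defect bound gives the tightness.

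**The exact rule.** The closures of the cells chosen by $P$ shrink to a point $\xi_P$. The measure $P^{(m)}$ is supported within $2^{1-m}$ of this point, so $\xi_P$ has distribution $P$.

Let $\Gamma_\infty(P,Q)$ be the distribution of $(\xi_P,\xi_Q)$. This rule is exact. It is within $2^{2-m}$ of $\Gamma_m$ in $W_1$ for the sum metric on $B\times B$, uniformly in $P,Q$. Hence it is Borel, and
$$\omega_{\Gamma_\infty}(t)\le C\sqrt d\,mt+2^{3-m}.$$
Taking $m=\lceil\log_2(1/t)\rceil$ completes the proof. ∎
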